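\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Multi-study Learning in High Dimensions:\\ Exact Limits of Merging and Ensembling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given several training studies, one can merge them and train a single model, or train a model on each and ensemble the results. For fixed linear learners, ensembling is known to win once between-study heterogeneity passes a transition point. We ask what happens when each strategy may use its best learner. In a sparse high-dimensional mixed effects model with Gaussian predictors, we find the asymptotic minimax prediction error of both strategies, with exact constants. Three conclusions follow. First, no ensemble pays less for variable selection than a single study does, whatever its learners and stacking weights. Second, early-stopped component-wise boosting is optimal among all ensembles and also among merged least squares learners, and it has an explicit transition point. Third, this transition is caused by squared error loss. The error of the best merged learner is given by the Fisher information of a random Gaussian mixture. That learner beats every ensemble at both low and high heterogeneity, and at every level of heterogeneity when variable selection is the main source of estimation error.
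\end{abstract}

\noindent\textit{Keywords:} multi-study learning, boosting, stacking, minimax risk, mixed effects.

\section{Introduction}

Prediction rules are often trained on several studies in which the predictors have somewhat different effects. The analyst can merge the studies into one data set, or fit each study separately and combine the fits, for example by stacking \citep{breiman}. \citet{patil} found empirically that merging does better on similar studies and ensembling on dissimilar ones. Later work developed such ensembles for forests \citep{ram20} and studied how to choose their weights \citep{ren}.

The theory behind this trade-off concerns estimators that are linear in the outcome. \citet{guan} derived a transition point for least squares and ridge regression. \citet{shyr} extended it to boosting with linear learners and fixed tuning parameters. For boosting with component-wise learners they computed a mean squared error conditional on the selection path, and observed a transition in simulations. \citet{ram26} compared tuned ridge predictors when studies differ only in their predictor distributions. Two questions remain. Where is the transition point for a learner that selects variables and stops according to the data? And does the transition belong to the two strategies, or only to the learners that have been analyzed?

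The second question requires lower bounds that cover every learner. It is well understood that averaging lasso fits does not remove their bias \citep{lee}. \citet{derumigny} proved that in very sparse models any estimator with sufficiently small bias has a large variance, which obstructs averaging with fixed weights. These results do not give exact constants or cover weights fitted to the data. For a single study with Gaussian design, the minimax risk is asymptotic to $2\sigma^2s\log(p/s)/n$ \citep{sucandes,guo}. For component-wise boosting \citep{friedman,buhlmannyu}, the available results include consistency \citep{buhlmann}, convergence rates \citep{luo,suliliu}, and early stopping theory for its orthogonal variant \citep{stankewitz}.

We answer both questions for $K$ equally sized studies that follow a sparse Gaussian mixed effects model. We determine the exact minimax risks of arbitrary ensembles, of merged least squares learners, of arbitrary merged learners, and of unrestricted procedures. Each is attained by a form of component-wise boosting. Under squared error loss there is one transition point, with a simple formula. When the merged learner is unrestricted, either there is no transition, or ensembling wins only on a bounded range of heterogeneity.

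\section{Methods}

\subsection{Multi-study setup}

There are $K\ge2$ training studies of size $n$, and $N=Kn$. Study $k$ follows the model
\begin{equation}\label{model}
Y_k=Z_k(\alpha+\gamma_k)+W_kb+\eps_k .
\end{equation}
The $Q$ predictors in $Z_k$ have random effects, and the $p$ predictors in $W_k$ do not. We write $X_k=[Z_k,W_k]$, $P=Q+p$ and $\beta=(\alpha,b)$. The entries of $X_k$ are i.i.d.\ $N(0,1)$, $\gamma_k\sim N(0,G)$ with $G$ diagonal, and $\eps_k\sim N(0,\sigma^2I)$. All of these are independent. The merged data are $(X,Y)$, with $X=[Z,W]$. The fixed effects lie in
\[
\Theta=\{(\alpha,b):\ \norm{b}_0\le s,\ \norm{\alpha}\le n^2,\ \norm{b}\le n^2\}.
\]
Here $\norm{\cdot}$ is the Euclidean or operator norm. The loose norm bounds serve only to control rare events and the number of boosting iterations. We measure heterogeneity by $T=\tr(G)$. The index used by \citet{shyr} is $\overline{\sigma}^2=T/P$.

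Put $\ell=\log(p/s)$. We let $n\to\infty$ under the following assumptions.
\begin{itemize}
\item[(A1)] $p\ge n$, $\;s/\log p\to\infty$, and $(s\log p)/n\to0$.
\item[(A2)] $2s\ell/(Q+2s\ell)\to\omega\in(0,1]$.
\item[(A3)] $K$, $\sigma>0$ and $T\ge0$ are fixed, and $\norm{G}\to0$.
\end{itemize}
Estimating $\alpha$ costs $Q$ degrees of freedom, and selecting and estimating the nonzero entries of $b$ costs $2s\ell$. Thus $\omega$ is the share of the total cost that is due to variable selection. Assumption (A3) says that the heterogeneity is spread over many predictors, as when $G=(T/Q)I$ and $Q\to\infty$.

\subsection{Merging and ensembling with arbitrary learners}

We compare four classes of estimators of $\beta$. An estimator may use $s$, $\sigma$ and $G$, and may know which predictors have random effects.
\begin{itemize}
\item \textbf{Ens} consists of the estimators
\[
\hat\beta=\sum_{k=1}^K\sum_{l=1}^L\hat w_{kl}\,A_{kl}(X_k,Y_k).
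\]
The library size $L\ge1$ is any fixed integer, and the learners $A_{kl}$ are arbitrary measurable maps. The weights $\hat w_{kl}$ are arbitrary real functions of \emph{all} the data. They may be negative or unbounded.
\item \textbf{LS} consists of the merged least squares learners. Such a learner forms at most $e^s$ candidates, each a function of $(X^\top X,X^\top Y,Y^\top Y)$, and picks one by an arbitrary rule that may use all the data. Examples are ridge regression, the lasso, best subset selection and $\ell_2$ boosting with linear or component-wise linear learners, tuned over any grid of size polynomial in $p$. The tuning may use an information criterion or any form of cross-validation.
\item \textbf{Merge} consists of all estimators that receive the $N$ observations in uniformly random order, without study labels.
\item \textbf{All} consists of all estimators.
\end{itemize}

\subsection{Boosting with component-wise linear learners and early stopping}

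Fix a learning rate $\eta\in(0,1]$, and set
\[
\Delta=\ell^{-1/2}+\Big(\frac{s\log p}{n}\Big)^{1/4},\qquad t=(1+\Delta)\sqrt{2\ell}.
\]
Under (A1), $\ell\to\infty$ and $\Delta\to0$. Algorithm 1 treats the columns of $Z$ as mandatory predictors, in the spirit of \citet{tutz}. It stops when no other predictor is sufficiently correlated with the residuals.

\medskip\noindent\textbf{Algorithm 1} (component-wise $\ell_2$ boosting on $\nu$ observations $(y,Z,W)$).
\begin{enumerate}
\item Let $H_Z$ be the projection onto the columns of $Z$. Put $U=(I-H_Z)W$, with columns $u_j$. Start from $b_0=0$ and $r_0=(I-H_Z)y$.
\item For $m=0,1,\ldots$, let $\lambda_m=\max_j|u_j^\top r_m|/\norm{u_j}$, and let $j$ be the smallest maximizer. If
\begin{equation}\label{stop}
\lambda_m\le t\norm{r_m}/\sqrt\nu ,
\end{equation}
or if $m=p^2$, set $M=m$ and stop. Otherwise obtain $b_{m+1}$ by adding $\eta\,u_j^\top r_m/\norm{u_j}^2$ to the $j$th entry of $b_m$, and put $r_{m+1}=r_0-Ub_{m+1}$.
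\item Return $\hat b=b_M$ and $\hat\alpha=(Z^\top Z)^{-1}Z^\top(y-W\hat b)$.
\end{enumerate}

Let $\hat\beta^{\rm Merge}$ be the output on the merged data, and $\hat\beta^{\rm Ens}$ the equally weighted average of the $K$ study-specific outputs. By \emph{plain boosting} we mean the version with no mandatory predictors, in which all $P$ columns compete for selection. This is Algorithm 2 of \citet{shyr} with the stopping rule \eqref{stop}. Every final estimate that we construct is projected onto the ball of radius $2n^2$, which contains $\Theta$.

\subsection{Performance comparison}

On an observation from a new study, the mean squared prediction error of $\hat\beta$ is $\sigma^2+T+E\norm{\hat\beta-\beta}^2$. Nothing is lost by considering only linear prediction rules. A nonlinear rule $\hat f$ has error at least that of its linear projection, whose coefficient vector is $\int x\hat f(x)\,dN(0,I)(x)$. This projection is linear in $\hat f$, so it preserves the four classes. Our lower bounds therefore also cover ensembles of forests, boosted trees or neural networks.

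The training data depend on $\alpha$ and on the average random effect $\bar\gamma$ only through their sum. As a result, every method pays $E\norm{\bar\gamma}^2=T/K$, and methods differ in what they pay beyond this. We define
\[
\rho=\frac{Q+2s\ell}{N},\qquad
R(\hat\beta)=\frac1\rho\Big\{\sup_{\beta\in\Theta}E\norm{\hat\beta-\beta}^2-\frac TK\Big\},\qquad
R^*_{\mathcal C}=\inf_{\hat\beta\in\mathcal C}R(\hat\beta).
\]
A limit $R(\hat\beta)\to v$ can be read as an effective noise variance. The remaining error is that of one homogeneous study of size $N$ with noise variance $v$.

\section{Results}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(p^{-C})$ for every $C$. All proofs are in the appendix.

\subsection{Boosting on one sample}

Our upper bounds rest on a sharp analysis of Algorithm 1. It allows the errors to depend on the relevant predictors, as they do in a merged sample.

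\begin{proposition}\label{prop:boost}
Fix $c_0,C_0>0$. Apply Algorithm 1 to $\nu\in[c_0n,Kn]$ independent copies of $(x,y)$. Here $x=(z,w)$ is standard Gaussian, $z$ has $q\in\{0,Q\}$ coordinates, and $w$ has at most $2p$ coordinates. Put $\theta=(\theta_Z,\theta_W)=E[xy]$, $e=y-x^\top\theta$ and $v=Ee^2$. Suppose that:
\begin{itemize}
\item[(i)] for a set $S$ with $|S|\le(1+o(1))s$ and an orthogonal projection $\Pi$ of rank at most $C_0$, the vector $(y,\Pi z,w_S)$ is independent of $(z-\Pi z,w_{S^c})$;
\item[(ii)] $v\ge c_0$, the sub-Gaussian norm of $e$ is at most $C_0\sqrt v$, and $\norm\theta\le n^3$.
\end{itemize}
Write $\mathbf e\in\R^\nu$ for the vector of errors. Then w.o.p.:
\begin{itemize}
\item[(a)] the algorithm stops through \eqref{stop}, it selects $o(s)$ predictors outside $S$, and $\norm{r_M}^2=(1+o(1))\nu v$;
\item[(b)] $\norm{\hat b-\theta_W}^2\le(1+o(1))\,2vs\ell/\nu$;
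\item[(c)] $\norm{\hat\alpha-\theta_Z-(Z^\top Z)^{-1}Z^\top\mathbf e}^2=o(v\rho)$ and $\norm{\hat\alpha-\theta_Z}^2\le vq/\nu+o(v\rho)$.
\end{itemize}
The conclusions are uniform over distributions that satisfy (i) and (ii).
\end{proposition}

In a single study with Gaussian noise, part (b) shows that plain boosting attains the sharp minimax constant of \citet{sucandes} at every fixed learning rate.

\subsection{Ensembling with arbitrary learners}

\begin{theorem}\label{thm:ens}
Under (A1)--(A3), $R^*_{\rm All}\to\sigma^2$ and
\[
\lim R^*_{\rm Ens}=\lim R(\hat\beta^{\rm Ens})=\sigma^2\{1+(K-1)\omega\}.
\]
\end{theorem}

Before normalization, the remaining error of the best ensemble is $\sigma^2Q/N+2\sigma^2s\ell/n$. An ensemble estimates the dense coefficients with the full sample size $N$. It selects variables with the sample size $n$ of one study. In the worst case, neither a larger fixed library nor fitted weights improve on a simple average of boosted fits.

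A bias argument cannot prove this, because stacking weights see all the data and can exploit cancellations between learners. We show instead that a signal which no single study can detect is nearly orthogonal to the \emph{span} of the fitted models. The proof plants signals on the points of a finite affine plane, attaches a study to each line in $K$ parallel classes, and counts dimensions.

The unrestricted limit $\sigma^2$ is also attained by boosting. One projects out $Z_k$ within each study, boosts once on the pooled result, and averages the study-specific coefficients of $Z_k$.

\subsection{Merging with least squares learners}

\begin{theorem}\label{thm:ls}
Under (A1)--(A3),
\[
\lim R^*_{\rm LS}=\lim R(\hat\beta^{\rm Merge})=\sigma^2+(1-1/K)\,T .
\]
\end{theorem}

\begin{corollary}[Transition point for component-wise boosting]\label{cor:tau}
Let
\[
\tau=K\omega\sigma^2/P .
\]
If $\overline\sigma^2<\tau$, merged boosting has strictly smaller limiting risk than every ensemble. If $\overline\sigma^2>\tau$, ensembled boosting has strictly smaller limiting risk than every merged least squares learner.

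Let ${\rm RSS}$ and ${\rm RSS}_k$ be the final residual sums of squares of the merged and study-specific boosting fits. If $\overline\sigma^2\ne\tau$, the rule that ensembles exactly when
\[
{\rm RSS}>\{1+(K-1)\omega\}\sum_{k=1}^K{\rm RSS}_k
\]
picks the strategy with the smaller limiting risk, with probability tending to one.
\end{corollary}

The transition point does not depend on the learning rate, and the rule needs no mixed model fit. When few predictors have random effects, the algorithm does not need to know which ones they are.

\begin{proposition}\label{prop:plain}
Suppose also that $Qn=o(s^2\ell)$, which forces $\omega=1$. Then Theorems \ref{thm:ens} and \ref{thm:ls} and Corollary \ref{cor:tau} hold for plain boosting. Its transition occurs at $\tr(G)=K\sigma^2$.
\end{proposition}

\subsection{Merging with arbitrary learners}

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $a\in\R^K$, define a mixture density and its Fisher information by
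\[
f_a(u)=\frac1K\sum_{k=1}^K\phi_\sigma(u-a_k),\qquad \Inf(a)=\int\frac{f_a'(u)^2}{f_a(u)}\,du .
\]
Let $\Inf_K(T)=E\,\Inf(a)$, where $a\sim N(0,TI_K)$.

\begin{theorem}\label{thm:merge}
Under (A1)--(A3), $R^*_{\rm Merge}\to1/\Inf_K(T)$.
\end{theorem}

The errors in a merged sample follow a mixture with $K$ components, and least squares uses only the variance of that mixture. The learners that approach the limit in Theorem \ref{thm:merge} estimate the score function of the mixture and run Algorithm 1 on a transformed response.

\begin{proposition}\label{prop:fisher}
The function $\Inf_K$ is continuous on $[0,\infty)$ and has the following properties.
\begin{itemize}
\item[(a)] $\sigma^2<1/\Inf_K(T)\le\sigma^2+(1-1/K)T$ for $T>0$.
\item[(b)] $1/\Inf_K(T)\to\sigma^2$ both as $T\to0$ and as $T\to\infty$.
\item[(c)] $\sup_T1/\Inf_K(T)<K\sigma^2$, and $\sup_T1/\Inf_K(T)\le C\sigma^2K^{2/3}$ for an absolute constant $C$.
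\end{itemize}
\end{proposition}

\begin{corollary}[Best merged learner versus best ensemble]\label{cor:phase}
Define
\[
\omega_K=\frac1{K-1}\Big\{\sup_{T\ge0}\frac1{\sigma^2\Inf_K(T)}-1\Big\}.
\]
This number depends only on $K$, lies in $(0,1)$, and is $O(K^{-1/3})$.
\begin{itemize}
\item[(a)] If $\omega>\omega_K$, and in particular if $\omega=1$, then $\lim R^*_{\rm Merge}<\lim R^*_{\rm Ens}$ for every $T\ge0$.
\item[(b)] If $\omega<\omega_K$, the set of $T$ for which $\lim R^*_{\rm Ens}<\lim R^*_{\rm Merge}$ is a nonempty bounded open subset of $(K\omega\sigma^2,\infty)$. Merging is strictly better for all sufficiently small and all sufficiently large $T$.
\end{itemize}
\end{corollary}

Once both strategies use their best learners, there is thus no threshold beyond which ensembling always wins. When $\omega=1$, the ratio $\lim R^*_{\rm Ens}/\lim R^*_{\rm Merge}$ is at least a constant times $K^{1/3}$, uniformly in the heterogeneity.

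\section{Discussion}

The two strategies lose information in different ways. An ensemble cannot recover effects that are too weak for any one study, and no choice of learners repairs this. Merging discards the study labels. That loss is bounded in $T$, and it disappears at high heterogeneity because the outcomes then largely reveal the labels. The unbounded penalty that produces the familiar transition comes from fitting the merged data by least squares. For an analyst limited to the two standard forms of boosting, Corollary \ref{cor:tau} says which to use. If the predictors with random effects are known, Theorem \ref{thm:ens} favors a third option: adjust for them within studies and select the other variables jointly.

The exact constants require a specific model. We assumed equal study sizes, a fixed number of studies, and a common isotropic Gaussian distribution for the predictors, so covariate shift is not covered. The comparison concerns the worst case over $\Theta$, and the ordering at a particular $\beta$ can differ. The stopping rule uses $s$, and the learner for Theorem \ref{thm:merge} also uses $\sigma$ and $T$. Convergence may be slow, since $\Delta\ge\ell^{-1/2}$, and we report no simulations. The experiments of \citet{shyr} with ten predictors lie outside our regime.

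\section{Appendix}

\subsection{Preliminaries}

Constants $c,C>0$ may depend on the fixed quantities, but not on $n$ or $\beta$. Under (A1) and (A2) we have $Q=O(s\ell)=o(n)$, $\ell^2=o(n)$ and $\log n=o(s)$. An event of probability $1-O(e^{-cs})$ holds w.o.p. We use two standard facts \citep{vershynin}. The second is Bernstein's inequality combined with a net of the unit sphere.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-x^2/2}$, a standard Gaussian $d_1\times d_2$ matrix has norm at most $\sqrt{d_1}+\sqrt{d_2}+x$ and, if $d_2\le d_1$, smallest singular value at least $\sqrt{d_1}-\sqrt{d_2}-x$.
\item[(F2)] Let $\xi_1,\ldots,\xi_\nu$ be i.i.d.\ centered vectors in $\R^d$, with $d+s\le\nu$. If $u^\top\xi_1$ has sub-exponential norm $O(1)$ uniformly over unit vectors $u$, then $\norm{\sum_i\xi_i}\le C\sqrt{\nu(d+s)}$ with probability at least $1-2e^{-s}$. The same holds for symmetric $d\times d$ matrices, with $u^\top\xi_1u$ in place of $u^\top\xi_1$.
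\end{itemize}

Put
\[
d_k=\gamma_k-\bar\gamma,\qquad D=\frac1K\sum_k\norm{d_k}^2,\qquad \bar\theta=(\alpha+\bar\gamma,b).
\]
Then $ED=(1-1/K)T$, $ED^2=O(1)$, and $\bar\gamma$ is independent of $(d_k)_k$. Also $\max_k\norm{\gamma_k}\le n$ w.o.p. Since ${\rm Var}(\gamma_k^\top\gamma_l)\le2T\norm G\to0$, there are sets $\Gamma_n$ with $\Pr(\gamma\in\Gamma_n)\to1$ on which the matrix $(\gamma_k^\top\gamma_l)_{k,l}$ converges uniformly to $TI_K$.

If $k^*$ is uniform on $\{1,\ldots,K\}$ and $\eps\sim N(0,\sigma^2)$ is independent of it, then
\begin{equation}\label{score}
\psi(u;a):=-f_a'(u)/f_a(u)=\sigma^{-2}E[\eps\mid a_{k^*}+\eps=u].
\end{equation}
Thus $\Inf(a)\le\sigma^{-2}$. The function $\Inf$ is continuous and is unchanged by a common shift of the $a_k$. Let $\Inf_\gamma=E_z\Inf(z^\top\gamma_1,\ldots,z^\top\gamma_K)$. Uniformly on $\Gamma_n$,
\begin{equation}\label{typical}
D\to(1-1/K)T,\qquad \Inf_\gamma\to\Inf_K(T).
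\end{equation}

Given $\beta$ and $\gamma$, let $\Pr_{\rm mix}$ be the law of $N$ independent observations, each drawn from a uniformly chosen study $k^*$. Under this law,
\[
y=x^\top\bar\theta+e,\qquad e=z^\top d_{k^*}+\eps,\qquad E[xe]=0,\qquad Ee^2=\sigma^2+D.
\]
The shuffled merged sample has this law conditioned on each study being chosen exactly $n$ times. That is the most likely of at most $(N+1)^K$ count vectors. Hence, for every event $\mathcal E$,
\begin{equation}\label{transfer}
\Pr(\mathcal E\mid\gamma)\le(N+1)^K\,{\Pr}_{\rm mix}(\mathcal E).
\end{equation}
In particular, statements that hold w.o.p.\ under $\Pr_{\rm mix}$ also hold w.o.p.\ for the merged sample.

\subsection{Proof of Proposition \ref{prop:boost}}

We compare the algorithm with a run confined to a small set of columns, as \citet{tropp} do for orthogonal matching pursuit. The set includes the null columns most correlated with the noise, a device taken from \citet{sucandes}. By scale equivariance we may assume $v=1$. All bounds below hold w.o.p.

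\emph{Step 1: the noise.} By (i), $\theta_W$ is supported on $S$ and $\Pi\theta_Z=\theta_Z$. So $e$ is a function of $(y,\Pi z,w_S)$. Since $E[xe]=0$, (F2) gives
\[
\norm{\mathbf e}^2=(1+o(1))\nu,\qquad \norm{W_S^\top\mathbf e}+\norm{\Pi Z^\top\mathbf e}\le C\sqrt{\nu s}.
\]
Given $\mathbf e$, the vector $(I-\Pi)Z^\top\mathbf e$ is $N(0,\norm{\mathbf e}^2(I-\Pi))$. Together with (F1), this gives
\begin{equation}\label{Ze}
\norm{Z^\top\mathbf e}\le(1+o(1))\sqrt\nu\,(\sqrt q+C\sqrt s),\qquad \norm{Z^\top Z/\nu-I}=o(1).
\end{equation}
Hence $\norm{H_Z\mathbf e}^2=O(q+s)$. Since $W$ is independent of $Z$, (F1) also gives $\norm{H_ZW_S}^2=O(q+s)$. The vector $e'=(I-H_Z)\mathbf e$ therefore satisfies
\begin{equation}\label{noise}
\norm{e'}^2=(1+o(1))\nu,\qquad \norm{U_S^\top e'}\le C\sqrt{\nu s}+C(q+s)=o(\sqrt{\nu s\ell}).
\end{equation}
Given $Z$, the matrix $U$ is standard Gaussian in a space of dimension $\nu-q$. By (F1) and a union bound, simultaneously for all sets $A$ with $|A|\le2s$,
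\begin{equation}\label{rip}
U_A\text{ has singular values }\sqrt\nu\,(1+O(\Delta^2)),\qquad \norm{H_ZW_A}^2\le C(q+s\log p)=o(\nu).
\end{equation}

\emph{Step 2: the enlarged support.} Let $\bar e=e'/\norm{e'}$ and $\zeta_j=u_j^\top\bar e$. Given $(Z,W_S,y)$, the $\zeta_j$ with $j\notin S$ are i.i.d.\ $N(0,1)$. Define
\[
F=\{j\notin S:\ |\zeta_j|>(1+\Delta/2)\sqrt{2\ell}\},\qquad A=S\cup F .
\]
The count $|F|$ is binomial with mean at most $2pe^{-(1+\Delta)\ell}\le2se^{-\sqrt\ell}$. Put $f=\lceil12se^{-\sqrt\ell}+\sqrt{s\log p}\,\rceil$. Chernoff's bound gives $\Pr(|F|>f)\le2^{-f}$. We have $f=o(s)$ and $f/\log p\to\infty$. A union bound over sets of size $f$ then gives
\[
\sum_{j\in F}\zeta_j^2\le C\{f\log(2ep/f)+s\}=o(s\ell).
\]
Let $H_A$ be the projection onto the columns of $U_A$. The last display, \eqref{noise} and \eqref{rip} yield
\begin{equation}\label{HA}
|A|\le(1+o(1))s,\qquad \norm{H_Ae'}^2=o(s\ell).
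\end{equation}

\emph{Step 3: the confined run.} Run the updates using only the columns in $A$, without stopping. For now, $b_m$, $r_m$ and $\lambda_m$ refer to this run. Put $\Lambda_m=\max\{\lambda_m,t\norm{r_m}/\sqrt\nu\}$. We have
\[
r_m-e'=U(\theta_W-b_m)=H_Ar_m-H_Ae'.
\]
Thus $\norm{r_m}\ge\norm{(I-H_A)e'}=(1-o(1))\sqrt\nu$, and so $\Lambda_m\ge(1-o(1))t$. By \eqref{rip}, $\norm{H_Ar_m}\le(1+o(1))\sqrt{|A|}\,\lambda_m$. Using \eqref{HA}, we obtain uniformly in $m$
\begin{equation}\label{path}
\norm{r_m-e'}\le(1+o(1))\sqrt s\,\Lambda_m .
\end{equation}
As long as \eqref{stop} fails,
\[
\norm{r_{m+1}}^2=\norm{r_m}^2-\eta(2-\eta)\lambda_m^2\le(1-\eta t^2/\nu)\norm{r_m}^2 .
\]
Since $\norm{r_0}\le Cn^3\sqrt\nu$, the run meets \eqref{stop} within $C\nu\log n<p^2$ iterations.

\emph{Step 4: the two runs agree.} Condition on $(Z,W_S,y)$, on all the $\zeta_j$, and on $U_F$. This determines the confined run. For $j\notin A$, the vector $u_j-\zeta_j\bar e$ remains standard Gaussian in the orthogonal complement of $\bar e$ and the columns of $Z$. Hence
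\[
|(u_j-\zeta_j\bar e)^\top r_m|\le\frac{\Delta}{20}\sqrt{\nu/s}\;\norm{r_m-e'}
\]
except with probability $2\exp\{-\Delta^2\nu/(800s)\}$. Because $\Delta^2n/(s\log p)\to\infty$, the inequality holds w.o.p.\ for all $j\notin A$ and all $m\le p^2$. By \eqref{rip}, \eqref{path} and the definition of $F$, for large $n$,
\[
\frac{|u_j^\top r_m|}{\norm{u_j}}\le(1+O(\Delta^2))\Big\{\frac{1+\Delta/2}{1+\Delta}+\frac\Delta{10}\Big\}\Lambda_m<\Lambda_m .
\]
If the confined run does not meet \eqref{stop} at step $m$, then $\Lambda_m=\lambda_m$, and no column outside $A$ is a maximizer. If it does, then every column outside $A$ is also below the threshold. By induction, Algorithm 1 coincides with the confined run and stops when that run first meets \eqref{stop}.

\emph{Step 5: the error.} At that time, \eqref{path} reads
\[
\norm{r_M-e'}\le(1+o(1))\,t\sqrt{s/\nu}\,\norm{r_M}=o(\norm{r_M}).
\]
So $\norm{r_M}^2=(1+o(1))\nu$, which completes (a). It follows that $\norm{U(\hat b-\theta_W)}^2\le(1+o(1))2s\ell$, and \eqref{rip} gives (b). Finally,
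\[
\hat\alpha-\theta_Z=(Z^\top Z)^{-1}Z^\top\mathbf e-(Z^\top Z)^{-1}Z^\top W(\hat b-\theta_W).
\]
By \eqref{rip}, the last term has norm $o(\norm{\hat b-\theta_W})$. Together with \eqref{Ze}, this gives (c). \qed

\subsection{Upper bounds in Theorems \ref{thm:ens} and \ref{thm:ls}}

Call an estimator \emph{equivariant} if adding $Z_ku$ to every $Y_k$ adds $(u,0)$ to it, before the final projection. For such an estimator, let $h$ be the unprojected estimate minus $\bar\theta$. Then $h$ depends on $\gamma$ only through $(d_k)_k$, so it is independent of $\bar\gamma$. The projection does not increase the loss, and it bounds the loss by $16n^4$. Therefore
\begin{equation}\label{equi}
E\norm{\hat\beta-\beta}^2\le T/K+E\min(\norm h^2,n^2)+16n^4\Pr(\norm h>n).
\end{equation}
The next three estimators are equivariant.

\emph{Merged boosting.} Under $\Pr_{\rm mix}$, Proposition \ref{prop:boost} applies uniformly over $\max_k\norm{\gamma_k}\le n$. We take $\theta=\bar\theta$ and $v=\sigma^2+D$, and let $\Pi$ project onto the span of $\alpha,\gamma_1,\ldots,\gamma_K$. By \eqref{transfer}, $\norm h^2\le(1+o(1))(\sigma^2+D)\rho$ w.o.p. Now \eqref{equi} gives $\limsup R(\hat\beta^{\rm Merge})\le\sigma^2+(1-1/K)T$.

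\emph{Ensembled boosting.} Apply Proposition \ref{prop:boost} to study $k$, with $\theta=(\alpha+\gamma_k,b)$ and $v=\sigma^2$. By convexity, w.o.p.\ the $W$-part of $h$ has squared norm at most $(1+o(1))2\sigma^2s\ell/n$. The $Z$-part is within $o(\sqrt\rho)$ of
\begin{equation}\label{avg}
\frac1K\sum_k(Z_k^\top Z_k)^{-1}Z_k^\top\eps_k ,
\end{equation}
whose expected squared norm is $\sigma^2Q/\{K(n-Q-1)\}$. Hence $\limsup R(\hat\beta^{\rm Ens})\le\sigma^2(1-\omega)+K\sigma^2\omega$.

\emph{An unrestricted estimator.} Let the columns of $O_k$ be an orthonormal basis of the complement of the columns of $Z_k$. Stacking the pairs $(O_k^\top Y_k,O_k^\top W_k)$ gives $K(n-Q)$ i.i.d.\ observations from a Gaussian linear model with coefficient $b$ and noise variance $\sigma^2$. Apply Algorithm 1 with $q=0$. Then w.o.p.\ $\norm{\hat b-b}^2\le(1+o(1))2\sigma^2s\ell/N$ and $\norm{\hat b-b}_0\le2s$. Put
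\[
\hat\alpha=\frac1K\sum_k(Z_k^\top Z_k)^{-1}Z_k^\top(Y_k-W_k\hat b).
\]
By \eqref{rip} in each study, $\hat\alpha-\alpha-\bar\gamma$ is within $o(\sqrt\rho)$ of \eqref{avg}. Hence $\limsup R^*_{\rm All}\le\sigma^2$. \qed

\subsection{Upper bound in Theorem \ref{thm:merge}}

For $T=0$, merged boosting suffices. Let $T>0$ and write $\Inf_*=\Inf_K(T)$. Our construction is a one-step estimator in the manner of \citet{bickel}. It uses principal Hessian directions \citep{li} and score matching \citep{hyvarinen}.

Fix $\delta\in(0,1/3)$. Split the shuffled sample into three parts of size $\lfloor\delta N\rfloor$ and a fourth part containing the rest. We first work under $\Pr_{\rm mix}$ with $\gamma\in\Gamma_n$. Each step conditions on the earlier parts, and all bounds hold w.o.p. Vectors in $\R^Q$ are padded with zeros when used in $\R^P$.

\emph{Step 1: a pilot fit.} Let $\tilde\beta=(\tilde\alpha,\tilde b)$ be the output of Algorithm 1 on part 1. Put $\tilde h=\bar\theta-\tilde\beta$ and $\tilde S=\supp(b)\cup\supp(\tilde b)$. Proposition \ref{prop:boost} gives $\norm{\tilde h}\le C\sqrt\rho$ and $|\tilde S|\le(1+o(1))s$. The residual of a new observation is
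\[
\tilde e=y-x^\top\tilde\beta=x^\top(d_{k^*}+\tilde h)+\eps .
\]

\emph{Step 2: the directions of heterogeneity.} Let $\hat{\mathcal D}$ be the span of the $K-1$ leading eigenvectors of the average of $\cos(\tilde e)(I-zz^\top)$ over part 2. Put $v_k=\sigma^2+\norm{d_k+\tilde h}^2$. Gaussian integration by parts gives
\[
E[\cos(\tilde e)(I-zz^\top)]=\frac1K\sum_ke^{-v_k/2}(d_k+\tilde h_Z)(d_k+\tilde h_Z)^\top .
\]
By (F2), the sample average is within $C\sqrt\rho$ of $K^{-1}\sum_ke^{-v_k/2}d_kd_k^\top$. The Gram matrix of the $d_k$ tends to $T(I-\mathbf 1\mathbf 1^\top/K)$, and $\sum_kd_k=0$. So this last matrix has rank $K-1$, and its nonzero eigenvalues are bounded below. The Davis--Kahan theorem gives
\begin{equation}\label{dk}
\max_k{\rm dist}(d_k,\hat{\mathcal D})\le C\sqrt\rho .
\end{equation}

\emph{Step 3: the score.} For a tuple $\mathbf g=(g_1,\ldots,g_K)$ of vectors in $\R^Q$, write $\psi_{\mathbf g}(u,z)=\psi(u;z^\top g_1,\ldots,z^\top g_K)$. A prime denotes the derivative in $u$. Let $\psi_*$ correspond to the true tuple $(d_k)_k$. Take a $1/n$-net, of size at most $n^C$, of the tuples with $g_k\in\hat{\mathcal D}$ and $\norm{g_k}\le\sqrt T+1$. Let $\hat\psi$ minimize the average of $(\psi_{\mathbf g}^2-2\psi_{\mathbf g}')(\tilde e,z)$ over part 3, among tuples in the net.

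By \eqref{score}, $\sigma^2\psi(u;a)=u-\sum_k\pi_ka_k$, where the probabilities $\pi_k$ are proportional to $\phi_\sigma(u-a_k)$. Therefore $|\psi|\le C(|u|+\norm a)$ and $|\psi'|\le C(1+\norm a^2)$. The gradients of $\psi$ and $\psi'$ in $(u,a)$ are bounded by polynomials. These bounds have two consequences. First, the summands of the criterion are sub-exponential, so by (F2) the criterion is within $o(1)$ of its mean on the whole net. Second, replacing $\tilde e$ by $e$, or moving each $g_k$ by $o(1)$, changes $\psi_{\mathbf g}$ and $\psi_{\mathbf g}'$ by $o(1)$ in $L^2$.

Integration by parts in $e$, given $z$, shows that
\[
E(\psi_{\mathbf g}^2-2\psi_{\mathbf g}')(e,z)=E(\psi_{\mathbf g}-\psi_*)^2(e,z)-\Inf_\gamma .
\]
By \eqref{dk}, the net contains a tuple within $o(1)$ of the true one. Hence
\begin{equation}\label{psihat}
E\{\hat\psi(\tilde e,z)-\psi_*(e,z)\}^2=o(1).
\end{equation}
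Integration by parts in $\eps$ now gives
\[
\iota_k:=E[\hat\psi'(\tilde e,z)\mid k^*=k]=\sigma^{-2}E[\eps\,\psi_*(e,z)\mid k^*=k]+o(1).
\]
The leading term is a continuous function of the Gram matrix of $(d_l)_l$. The limit of that matrix is invariant under permutations, so the term has the same limit for every $k$. By \eqref{score}, its average over $k$ is $\Inf_\gamma$. Thus
\begin{equation}\label{iota}
\iota_k=\Inf_*+o(1)\quad\text{for every }k.
\end{equation}

\emph{Step 4: boosting the transformed response.} Let $\beta^\dagger$ be the output of Algorithm 1 on part 4, with the response
\[
y^\dagger=x^\top\tilde\beta+\hat\psi(\tilde e,z)/\Inf_* .
\]
The target of this fit is $\theta^\dagger=E[xy^\dagger]=\tilde\beta+E[x\hat\psi]/\Inf_*$. Since $E[x\psi_*(e,z)]=0$, \eqref{psihat} gives $\norm{E[x\hat\psi]}=o(1)$. Hence $y^\dagger-x^\top\theta^\dagger$ has second moment $1/\Inf_*+o(1)$ and bounded sub-Gaussian norm. Condition (i) of Proposition \ref{prop:boost} holds with the set $\tilde S$ and the projection onto the span of $\tilde\alpha$, $\alpha+\bar\gamma$, the $d_k$ and $\hat{\mathcal D}$. Therefore
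\[
\norm{\beta^\dagger-\theta^\dagger}^2\le\frac{(1+o(1))\rho}{(1-3\delta)\Inf_*}.
\]
Let $\hat\Pi$ project $\R^P$ onto the orthogonal complement of $\hat{\mathcal D}$. The gradient of $\hat\psi$ with respect to its second argument lies in $\hat{\mathcal D}$. Integration by parts in $x$ thus gives $\hat\Pi E[x\hat\psi]=K^{-1}\sum_k\iota_k\hat\Pi(d_k+\tilde h)$. Using $\sum_kd_k=0$, \eqref{dk} and \eqref{iota}, we find
\[
\hat\Pi(\theta^\dagger-\bar\theta)=\frac1K\sum_k\Big(\frac{\iota_k}{\Inf_*}-1\Big)\hat\Pi(d_k+\tilde h)=o(\sqrt\rho).
\]
We estimate the remaining $K-1$ directions directly. Let $\overline{x\tilde e}$ be the average of $x\tilde e$ over part 4, and set
\[
\hat\beta=\hat\Pi\beta^\dagger+(I-\hat\Pi)(\tilde\beta+\overline{x\tilde e}).
\]
Since $E[x\tilde e]=\tilde h$, (F2) shows that the second term estimates $(I-\hat\Pi)\bar\theta$ with error $O(\sqrt{s/N})=o(\sqrt\rho)$. Consequently
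\begin{equation}\label{final}
\norm{\hat\beta-\bar\theta}^2\le\frac{(1+o(1))\rho}{(1-3\delta)\Inf_*}.
\end{equation}

\emph{Step 5: atypical random effects.} Return $\tilde\beta$ instead of $\hat\beta$ if $\norm{\hat\beta-\tilde\beta}^2>C_1\rho$. For a large constant $C_1$ and $\gamma\in\Gamma_n$, w.o.p.\ this changes nothing. For every $\gamma$ with $\max_k\norm{\gamma_k}\le n$, Proposition \ref{prop:boost} applied to the pilot fit now gives $\norm{\hat\beta-\bar\theta}^2\le C(1+D)\rho$ w.o.p. Moreover, $E[(1+D)1\{\gamma\notin\Gamma_n\}]\to0$.

By \eqref{transfer}, these bounds hold for the merged sample. The estimator uses no labels. It is equivariant, because a shift of $\alpha$ moves $\tilde\beta$ and $\beta^\dagger$ by the same amount and leaves $\tilde e$, $\hat{\mathcal D}$ and $\hat\psi$ unchanged. By \eqref{equi} and \eqref{final}, $\limsup R^*_{\rm Merge}\le1/\{(1-3\delta)\Inf_*\}$. Let $\delta\to0$. \qed

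\subsection{Two lemmas on weak signals}

We use the standard block prior \citep{johnstone}. Take $s$ disjoint blocks of $B=\lfloor p/s\rfloor$ coordinates. In each block, independently, one uniformly chosen coordinate of $b$ equals $\mu$. We call it the \emph{spike} of the block. All other coordinates are zero. Note that $\log B=(1+o(1))\ell$.

\begin{lemma}[Stacking does not recover weak signals]\label{lem:stack}
Let $b$ follow the block prior with $\mu^2=2(1-\kappa)\sigma^2\ell/n$, where $\kappa\in(0,1)$ is fixed. Uniformly over $\alpha$, $\gamma$ and estimators in {\rm Ens},
\[
E[\min(\norm{\hat b-b}^2,s\mu^2)\mid\alpha,\gamma]\ge(1-o(1))s\mu^2 .
\]
\end{lemma}

\begin{proof}
Fix a block, identify it with $\{1,\ldots,B\}$, and condition on the spikes of all other blocks.

\emph{One study cannot detect an added spike.} Consider a single study with design $X$, and let $W_j$ be its column for coordinate $j$ of the block. Let $P_0$ be the law of $(X,\eps)$, and $P_j$ the law of $(X,\mu W_j+\eps)$. We claim that
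\begin{equation}\label{tv}
\delta_n:={\rm TV}\Big(P_0,\frac1B\sum_jP_j\Big)\to0 .
\end{equation}
Let $P'$ be the law under which the response $y$ is $N(0,(\sigma^2+\mu^2)I)$ and independent of $X$. Pinsker's inequality gives ${\rm TV}(P_0,P')\le C\sqrt n\mu^2\to0$. Under $P'$ and given $y$, the ratios $L_j=dP_j/dP'$ are i.i.d.\ with mean one. Truncating them at $u=B^{1-\kappa/2}$ gives
\[
E'\Big|\frac1B\sum_jL_j-1\Big|\le2P_1(L_1>u)+\sqrt{u/B}.
\]
Under $P_1$, the variable $\log L_1$ has mean $(n/2)\log(1+\mu^2/\sigma^2)\le(1-\kappa)\ell$ and variance $n\mu^2/(\sigma^2+\mu^2)\le2\ell$. Chebyshev's inequality proves \eqref{tv}. The distance is unchanged if a fixed function of $X$ is added to the response under both laws.

\emph{Reduction to a span.} Let $J$ be the position of the spike and $e_J\in\R^B$ its coordinate vector. For a data set $\mathsf D$, let $V_k(\mathsf D)\subset\R^B$ be the span of the restrictions of $A_{k1}(\mathsf D),\ldots,A_{kL}(\mathsf D)$ to the block. Whatever the weights, the restriction of $\hat b$ lies in $V=\sum_kV_k(X_k,Y_k)$. Write $\Pi_V$ for the projection onto $V$. The loss on the block is at least $\mu^2(1-\norm{\Pi_Ve_J}^2)$. It therefore suffices to prove that $E\norm{\Pi_Ve_J}^2\to0$ uniformly.

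\emph{The affine plane.} Fix a prime $q\ge K$. Give each of the $q^2$ points $o\in\mathbb F_q^2$ an independent uniform label $J_o\in\{1,\ldots,B\}$. For $k\le K$ and $i\in\mathbb F_q$, consider the line $\{(x,kx+i):x\in\mathbb F_q\}$. Generate a data set $\mathsf D_{ki}$ as in study $k$, with a fresh design and fresh errors, but with coefficient vector $\mu\sum_oe_{J_o}$ on the block. The sum runs over the $q$ points of the line. Put $V^*=\sum_{k,i}V_k(\mathsf D_{ki})$, so that $\dim V^*\le KLq$.

Fix a point $o$. It lies on one line of each slope $k$, and these $K$ lines have no other point in common pairwise. Given $J_o$, their data sets are therefore independent. Remove the other $q-1$ spikes from each data set, one at a time, applying \eqref{tv} conditionally on the remaining spikes. This shows that the joint law of $J_o$ and these $K$ data sets is within $Kq\delta_n$, in total variation, of the joint law of $J$ and the $K$ actual studies. Since $V^*$ contains the subspaces formed from these data sets,
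\[
E\norm{\Pi_Ve_J}^2\le E\norm{\Pi_{V^*}e_{J_o}}^2+Kq\delta_n .
\]
The labels are distinct except with probability $q^4/B$. When they are distinct, $\sum_o\norm{\Pi_{V^*}e_{J_o}}^2\le\dim V^*$. Averaging over the $q^2$ points gives
\[
E\norm{\Pi_Ve_J}^2\le\frac{KL}q+\frac{q^4}B+Kq\delta_n .
\]
Let $n\to\infty$ and then $q\to\infty$.
\end{proof}

The next lemma is a strong converse. Its use of H\"older's inequality follows \citet{arimoto}.

\begin{lemma}\label{lem:converse}
Let $b$ follow the block prior with $\mu^2=O(\ell/N)$. Given $b$, we observe $N$ i.i.d.\ copies of $(z,w,y)$, where $y=w^\top b+g+\eps$. Here $(z,g)$ has any law, $w\sim N(0,I_p)$, $\eps\sim N(0,\sigma^2)$, and these three are independent. Put $\psi=\sigma^{-2}E[\eps\mid z,g+\eps]$ and $\Inf=E\psi^2$. Suppose $\limsup N\mu^2\Inf/(2\ell)<1$. Then for each $\delta\in(0,1)$ there is $c>0$ such that, for large $n$, every estimator satisfies
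\[
\Pr\{\norm{\hat b-b}^2<(1-\delta)^3s\mu^2\}\le e^{-cs\ell}.
\]
\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,1)$ with $N\mu^2\Inf\le2(1-\vartheta)\ell$ for large $n$. Fix $r=\lceil\delta s\rceil$ blocks. Reveal the other spikes and subtract their contribution from $y$. Let $J$ list the $r$ unknown positions, and let $P_0$ be the law with these $r$ spikes removed.

For one observation, let $u$ be the contribution of the spikes at $J$. Then $u\sim N(0,h^2)$ with $h^2=r\mu^2\to0$. The likelihood ratio with respect to $P_0$ is
\[
\Lambda=E_0\big[\exp\{u\eps/\sigma^2-u^2/(2\sigma^2)\}\,\big|\,z,w,y\big].
\]
The exponential equals $1+u\eps/\sigma^2+O(h^2)$ in $L^3$. Conditional expectation contracts $L^3$, so $\Lambda=1+u\psi+O(h^2)$ in $L^3$, uniformly in the law of $(z,g)$. For $x\ge-1$,
\[
(1+x)^{1+\vartheta}=1+(1+\vartheta)x+\tfrac12\vartheta(1+\vartheta)x^2+O(|x|^3).
\]
Since $E_0\Lambda=1$, we get $E_0\Lambda^{1+\vartheta}=1+\frac12\vartheta(1+\vartheta)\Inf h^2+O(h^3)$.

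Let $\Lambda_J$ be the likelihood ratio of all $N$ observations. For any guess $\hat J$, H\"older's inequality gives
\begin{align*}
\Pr(\hat J=J)=B^{-r}\sum_JE_0[\Lambda_J1\{\hat J=J\}]
&\le(E_0\Lambda^{1+\vartheta})^{N/(1+\vartheta)}B^{-r\vartheta/(1+\vartheta)}\\
&\le\exp\Big\{-r\ell\Big(\frac{\vartheta^3}{1+\vartheta}-o(1)\Big)\Big\}.
\end{align*}

Suppose that $\norm{\hat b-b}^2<(1-\delta)^3s\mu^2$. Then at least $r$ blocks have loss below $(1-\delta)^2\mu^2$. In such a block, $\hat b$ exceeds $\delta\mu$ at the spike and at fewer than $\delta^{-2}$ other positions. So the spike is among the $1+\delta^{-2}$ largest entries of $\hat b$ in that block. There are at most $2^s(1+\delta^{-2})^s=e^{O(s)}$ choices of the blocks and of these ranks, and each choice defines a guess $\hat J$. Since $\ell\to\infty$, a union bound completes the proof.
\end{proof}

\subsection{Lower bounds in Theorems \ref{thm:ens}--\ref{thm:merge}}

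\emph{A common reduction.} Fix $\kappa\in(0,1)$ and $v_b>0$. Give $b$ the block prior with $\mu^2=2(1-\kappa)v_b\ell/N$. Independently, let $\alpha\sim N(0,n^2I)$. Then $\beta\in\Theta$ except with probability $e^{-cn^2}$. Let $\hat\alpha'$ be the projection of $\hat\alpha$ onto the ball of radius $n^2$. We have
\[
\sup_{\Theta}E\norm{\hat\beta-\beta}^2\ge E\norm{\hat\alpha'-\alpha}^2+E\min(\norm{\hat b-b}^2,s\mu^2)-o(\rho).
\]
Put $\Omega=\{I+G/(Kn^2)\}^{-1}$. Given $\alpha+\bar\gamma$, the vector $\alpha$ is independent of the data and has law $N(\Omega(\alpha+\bar\gamma),\Omega G/K)$. With $\alpha^*=\Omega^{-1}\hat\alpha'-\bar\gamma$, it follows that
\[
E\norm{\hat\alpha'-\alpha}^2=\frac{\tr(\Omega G)}K+E\norm{\Omega(\alpha^*-\alpha)}^2\ge\frac TK-O(n^{-2})+(1-o(1))E\norm{\alpha^*-\alpha}^2 .
\]
Given $\gamma$, the vector $\alpha^*$ is a function of the data. Suppose that, uniformly over $\gamma\in\Gamma_n$ and over a class $\mathcal C$,
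\begin{align}
E[\min(\norm{\hat b-b}^2,s\mu^2)\mid\gamma]&\ge(1-o(1))s\mu^2,\label{Lb}\\
E[\norm{\alpha^*-\alpha}^2\mid\gamma]&\ge v_\alpha Q/N-o(\rho).\label{La}
\end{align}
If this holds for every $\kappa$, then $\liminf R^*_{\mathcal C}\ge(1-\omega)v_\alpha+\omega v_b$.

From now on, fix $\gamma\in\Gamma_n$. Rotate $\R^Q$ so that all $\gamma_k$ are supported on the first $\min(K,Q)$ coordinates, and let $Z^\circ$ be the corresponding columns of $Z$. The rotation preserves the prior and the law of the design. We use the van Trees inequality \citep{gill} in the following form. Suppose the data carry Fisher information at most $\mathcal J$ about $\alpha_j$ when all other parameters are known. Then every estimator of $\alpha_j$ has Bayes risk at least $1/(\mathcal J+n^{-2})$.

\emph{The classes All and Ens.} With the labels and $\gamma$ known, $\mathcal J=N/\sigma^2$. This gives \eqref{La} with $v_\alpha=\sigma^2$ for every estimator. Revealing $\alpha$ and applying Lemma \ref{lem:converse} with $g=0$ gives \eqref{Lb} with $v_b=\sigma^2$. For ensembles, Lemma \ref{lem:stack} gives \eqref{Lb} with $v_b=K\sigma^2$. This completes the proof of Theorem \ref{thm:ens}.

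\emph{The class LS.} Write $Y=X\bar\theta+g+\eps$, where $g$ stacks the vectors $Z_kd_k$. The vector $g$ is a function of $Z^\circ$. Let $H$ be the projection onto the columns of $Z^\circ$. Take an independent $\xi\sim N(0,I_N)$ and put
\[
\tilde g=Hg+\norm{(I-H)g}\,\frac{(I-H)\xi}{\norm{(I-H)\xi}} .
\]
Then $\tilde g=Og$ for an orthogonal matrix $O$ that depends only on $(Z^\circ,\xi)$ and fixes $Z^\circ$. Applying $O$ to the data preserves their Gram matrix. It also preserves the conditional law of $\eps$ and of the other columns of $X$. Hence replacing $g$ by $\tilde g$ does not change the joint law of $\beta$ and the candidates.

Since $\sum_kd_k=0$, we have $Z^{\circ\top}g=\sum_k(Z_k^{\circ\top}Z_k^\circ-nI)d_k=O_P(\sqrt n)$. Thus $\norm{Hg}=O_P(1)$. Also $\norm g=\sqrt{ND}+O_P(1)$, $\norm\xi=\sqrt N+O_P(1)$ and $\norm{H\xi}=O_P(1)$. It follows that $\norm{\tilde g-\sqrt D\xi}=O_P(1)$.

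Let $\Pr'$ denote the model with $\sqrt D\xi$ in place of $g$. It is a homogeneous Gaussian linear model with noise variance $v=\sigma^2+D$. Let $\mathcal E$ be an event determined by $\beta$ and the candidates. Condition on everything except $\eps$, and apply the Cauchy--Schwarz inequality to the likelihood ratio of a Gaussian shift. For every $x>0$ this gives
\[
\Pr(\mathcal E)\le\Pr(\norm{\tilde g-\sqrt D\xi}>x)+e^{x^2/(2\sigma^2)}\,{\Pr}'(\mathcal E)^{1/2}.
\]
So $\Pr'(\mathcal E)\to0$ implies $\Pr(\mathcal E)\to0$.

Take $v_\alpha=v_b=\sigma^2+(1-1/K)T$, the limit of $v$. Under $\Pr'$ and with $\alpha$ revealed, Lemma \ref{lem:converse} applies with $\Inf=1/v$. The probability that some candidate has loss below $(1-\delta)^3s\mu^2$ on $b$ is at most $e^{s-cs\ell}\to0$. This proves \eqref{Lb}.

If $\omega=1$, then $Q/N=o(\rho)$ and \eqref{La} is trivial. Otherwise $Q/s\to\infty$. Under $\Pr'$ and with $b$ revealed, the posterior of $\alpha$ is Gaussian with covariance $(Z^\top Z/v+n^{-2}I)^{-1}$. With probability tending to one, all its eigenvalues are $(1+o(1))v/N$. Among balls of a given radius, the one centered at the mean has the largest Gaussian mass, by Anderson's inequality. The lower tail bound for $\chi^2_Q$ then shows that every ball of squared radius $(1-\delta)vQ/N$ has posterior mass at most $e^{-cQ}$. A union bound over the $e^s$ candidate values of $\alpha^*$ proves \eqref{La}. Algorithm 1 uses only the Gram matrix, so $\hat\beta^{\rm Merge}\in{\rm LS}$. This completes the proof of Theorem \ref{thm:ls}.

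\emph{The class Merge.} Take $v_\alpha=v_b=1/\Inf_K(T)$. Under $\Pr_{\rm mix}$ and with $\alpha$ revealed, Lemma \ref{lem:converse} applies with $g=z^\top\gamma_{k^*}$ and $\Inf=\Inf_\gamma$. Since $(N+1)^K=e^{o(s)}$, \eqref{typical} and \eqref{transfer} give \eqref{Lb}.

For \eqref{La}, consider the shuffled sample and put $\mathbf e=Y-X\beta$. The law of $\mathbf e$ given $X$ depends only on $Z^\circ$. For $j>K$, the score for $\alpha_j$ is
\[
\sum_iZ_{ij}\psi_i,\qquad \psi_i=\sigma^{-2}E[\eps_i\mid Z^\circ,\mathbf e].
\]
Column $j$ is independent of $(Z^\circ,\mathbf e)$, so $\mathcal J=\sum_iE\psi_i^2=N\,E\psi_1^2$.

We compare $\psi_1$ with its analog under $\Pr_{\rm mix}$ by the entropy argument of \citet{csiszar}. Let $\pi_i$ be the posterior law of the $i$th study label given $(Z^\circ,\mathbf e)$. Let $\pi_i^{\rm mix}$ and $\psi_i^{\rm mix}$ be the quantities computed under $\Pr_{\rm mix}$. They depend only on observation $i$. By \eqref{transfer}, the joint law of the labels and $(Z^\circ,\mathbf e)$ has Kullback--Leibler divergence at most $K\log(N+1)$ from its law under $\Pr_{\rm mix}$. Under $\Pr_{\rm mix}$, the posterior of the labels is a product measure. The chain rule and superadditivity of the divergence from a product measure give
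\[
\sum_iE\,{\rm KL}(\pi_i\,\|\,\pi_i^{\rm mix})\le K\log(N+1).
\]
By exchangeability and Pinsker's inequality, ${\rm TV}(\pi_1,\pi_1^{\rm mix})\to0$ in probability. Moreover,
\[
|\psi_1-\psi_1^{\rm mix}|\le2\sigma^{-2}\,{\rm TV}(\pi_1,\pi_1^{\rm mix})\max_k|z_1^\top\gamma_k| ,
\]
and the maximum has a bounded fourth moment. So $\psi_1-\psi_1^{\rm mix}\to0$ in $L^2$. A single observation has the same law in both models, which gives $E(\psi_1^{\rm mix})^2=\Inf_\gamma$. Thus $\mathcal J=N\{\Inf_K(T)+o(1)\}$. Summing the van Trees bound over $j>K$ proves \eqref{La}. This completes the proof of Theorem \ref{thm:merge}. \qed

\subsection{Proofs of Propositions \ref{prop:plain} and \ref{prop:fisher} and the corollaries}

\begin{proof}[Proof of Proposition \ref{prop:plain}]
Merged plain boosting belongs to LS, and ensembled plain boosting belongs to Ens. So only the upper bounds need proof. The assumption gives $Q=o(s\cdot s\ell/n)=o(s)$. Apply Proposition \ref{prop:boost} with $q=0$, taking $S$ to consist of $\supp(b)$ and the $Q$ predictors with random effects. We do this for each study, with $v=\sigma^2$, and for the merged sample through \eqref{transfer}, with $v=\sigma^2+D$. In each case the error $h=(h_Z,h_W)$ of the fit relative to its target $\theta$ satisfies $\norm h^2\le(1+o(1))2vs\ell/\nu$ w.o.p.

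These fits are not equivariant, so we must bound the cross term $2\bar\gamma^\top h_Z$ in the loss. Multiplying $r_M=\mathbf e-Xh$ by $Z^\top$ gives
\[
Z^\top Zh_Z=Z^\top\mathbf e-Z^\top r_M-Z^\top Wh_W .
\]
In one study, $Z^\top\mathbf e=Z_k^\top\eps_k$. In the merged sample, $Z^\top\mathbf e=\sum_k(Z_k^\top Z_k-nI)d_k+Z^\top\eps$. In both cases $E\norm{Z^\top\mathbf e}^2=O(nQ)$. The stopping rule and Proposition \ref{prop:boost}(a) give $\norm{Z^\top r_M}\le C\sqrt{vQn\ell}$ w.o.p.

The vector $h_W$ is supported on a set $A$ consisting of $\supp(b)$ and at most $f=o(s)$ further indices. By (F1) and a union bound over those indices, w.o.p.
\[
\norm{H_ZW_A}^2\le C\{Q+s+f\log(2ep/f)\}=o(s\ell).
\]
Therefore, w.o.p.,
\[
\norm{h_Z}\le C\norm{Z^\top\mathbf e}/n+C\sqrt{vQ\ell/n}+o(\sqrt v\rho).
\]
Since $Qn=o(s^2\ell)$, the right side is $o(\rho)$ in $L^2$. By the Cauchy--Schwarz inequality, the cross term contributes $o(\rho)$. The final projection makes the exceptional event negligible. The two upper bounds follow, using convexity for the average of the study-specific fits.
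\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
Continuity follows from dominated convergence. By \eqref{score}, $\Inf(a)\le\sigma^{-2}$, with equality only if $a_{k^*}+\eps$ determines $\eps$. That happens only when all $a_k$ are equal. The Cram\'er--Rao inequality gives $\Inf(a)\ge1/\{\sigma^2+K^{-1}\sum_k(a_k-\bar a)^2\}$. Jensen's inequality then proves (a), and with it the limit as $T\to0$.

As $T\to\infty$, the smallest gap between the $a_k$ tends to infinity in probability. Subtracting the nearest center from $a_{k^*}+\eps$ then recovers $\eps$ with vanishing mean squared error. By \eqref{score}, $\Inf(a)\to\sigma^{-2}$ in probability. This proves (b).

For (c), let $a_+=\max_ka_k$. For $u>a_+$ we have
\[
\psi(u;a)\ge\frac{u-a_+}{\sigma^2},\qquad f_a(u)>\frac1K\phi_\sigma(u-a_+).
\]
So this half-line contributes more than $1/(2K\sigma^2)$ to $\Inf(a)=\int\psi^2f_a$. The same holds to the left of $\min_ka_k$. Hence $\Inf_K(T)>1/(K\sigma^2)$ for every $T$. Continuity and (b) show that the supremum of $1/\Inf_K$ is below $K\sigma^2$.

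For the last bound, rescale so that $\sigma=1$. Constants are now absolute. Part (a) covers $T\le K^{2/3}$. Let $T>K^{2/3}$, $\lambda=K/\sqrt T$ and $\varphi(u)=\sum_k\phi_1(u-a_k)$. Fix $u$ with $|u|\le\sqrt T$. The density of $a_k$ is at most $C/\sqrt T$ everywhere and at least $c/\sqrt T$ on $[u-1,u+1]$. Hence the centered variable $\chi=\varphi'(u)-E\varphi'(u)$ satisfies
\[
E\chi^2\ge c\lambda,\qquad E\chi^4\le C(\lambda+\lambda^2),
\]
and $E\varphi(u)\le C\lambda$. By H\"older's inequality,
\[
2E|\varphi'(u)|\ge E|\chi|\ge\frac{(E\chi^2)^{3/2}}{(E\chi^4)^{1/2}}\ge\frac{c\lambda}{\sqrt{1+\lambda}} .
\]
The Cauchy--Schwarz inequality now gives
\[
\Inf_K(T)\ge\frac1K\int_{-\sqrt T}^{\sqrt T}\frac{(E|\varphi'(u)|)^2}{E\varphi(u)}\,du\ge\frac{c}{1+\lambda}.
\]
Since $\lambda\le K^{2/3}$, the claim follows.
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{cor:tau} and \ref{cor:phase}]
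The limit in Theorem \ref{thm:ls} minus the ensemble limit in Theorem \ref{thm:ens} equals $(1-1/K)(T-K\omega\sigma^2)$. This gives the transition point. By Proposition \ref{prop:boost}(a), \eqref{typical} and \eqref{transfer}, we have ${\rm RSS}/N\to\sigma^2+(1-1/K)T$ and $\sum_k{\rm RSS}_k/N\to\sigma^2$ in probability. These limits also hold for plain boosting under the assumption of Proposition \ref{prop:plain}. This proves Corollary \ref{cor:tau}.

By scaling, $\sigma^2\Inf_K(T)$ depends only on $K$ and $T/\sigma^2$, so $\omega_K$ depends only on $K$. Its bounds follow from parts (a) and (c) of Proposition \ref{prop:fisher}. By Theorems \ref{thm:ens} and \ref{thm:merge},
\[
\lim R^*_{\rm Merge}-\lim R^*_{\rm Ens}=1/\Inf_K(T)-\sigma^2\{1+(K-1)\omega\}.
\]
This is a continuous function of $T$ with supremum $(K-1)\sigma^2(\omega_K-\omega)$. By Proposition \ref{prop:fisher}(a), it is nonpositive for $T\le K\omega\sigma^2$. By Proposition \ref{prop:fisher}(b), it tends to $-(K-1)\sigma^2\omega<0$ as $T\to0$ and as $T\to\infty$. This proves Corollary \ref{cor:phase}.
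\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Arimoto(1973)]{arimoto} Arimoto, S. (1973). On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inform. Theory} \textbf{19} 357--359.
\bibitem[Bickel(1982)]{bickel} Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} \textbf{10} 647--671.
\bibitem[Breiman(1996)]{breiman} Breiman, L. (1996). Stacked regressions. \emph{Mach. Learn.} \textbf{24} 49--64.
\bibitem[B\"uhlmann(2006)]{buhlmann} B\"uhlmann, P. (2006). Boosting for high-dimensional linear models. \emph{Ann. Statist.} \textbf{34} 559--583.
\bibitem[B\"uhlmann and Yu(2003)]{buhlmannyu} B\"uhlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. \emph{J. Amer. Statist. Assoc.} \textbf{98} 324--339.
\bibitem[Csisz\'ar(1984)]{csiszar} Csisz\'ar, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} \textbf{12} 768--793.
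\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny} Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} \textbf{51} 1510--1533.
\bibitem[Friedman(2001)]{friedman} Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.} \textbf{29} 1189--1232.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1} 59--79.
\bibitem[Guan et al.(2019)]{guan} Guan, Z., Parmigiani, G. and Patil, P. (2019). Merging versus ensembling in multi-study prediction: theoretical insight from random effects. arXiv:1905.07382.
\bibitem[Guo et al.(2024)]{guo} Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
\bibitem[Hyv\"arinen(2005)]{hyvarinen} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} \textbf{6} 695--709.
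\bibitem[Johnstone(2019)]{johnstone} Johnstone, I. M. (2019). \emph{Gaussian Estimation: Sequence and Wavelet Models.} Book draft.
\bibitem[Lee et al.(2015)]{lee} Lee, J. D., Sun, Y., Liu, Q. and Taylor, J. E. (2015). Communication-efficient sparse regression: a one-shot approach. arXiv:1503.04337.
\bibitem[Li(1992)]{li} Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} \textbf{87} 1025--1039.
\bibitem[Luo et al.(2016)]{luo} Luo, Y., Spindler, M. and K\"uck, J. (2016). High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.
\bibitem[Patil and Parmigiani(2018)]{patil} Patil, P. and Parmigiani, G. (2018). Training replicable predictors in multiple studies. \emph{Proc. Natl. Acad. Sci. USA} \textbf{115} 2578--2583.
\bibitem[Ramchandran and Mukherjee(2026)]{ram26} Ramchandran, M. and Mukherjee, R. (2026). Pooling versus ensembling for ridge regression under covariate shift. arXiv:2608.01641.
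\bibitem[Ramchandran et al.(2020)]{ram20} Ramchandran, M., Patil, P. and Parmigiani, G. (2020). Tree-weighting for multi-study ensemble learners. \emph{Pac. Symp. Biocomput.} \textbf{25} 451--462.
\bibitem[Ren et al.(2020)]{ren} Ren, B., Patil, P., Dominici, F., Parmigiani, G. and Trippa, L. (2020). Cross-validation approaches for multi-study predictions. arXiv:2007.12807.
\bibitem[Shyr et al.(2022)]{shyr} Shyr, C., Sur, P., Parmigiani, G. and Patil, P. (2022). Multi-study boosting: theoretical considerations for merging vs.\ ensembling. arXiv:2207.04588.
\bibitem[Stankewitz(2022)]{stankewitz} Stankewitz, B. (2022). Early stopping for $L^2$-boosting in high-dimensional linear models. arXiv:2210.07850.
\bibitem[Su and Cand\`es(2016)]{sucandes} Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} \textbf{44} 1038--1068.
\bibitem[Su et al.(2026)]{suliliu} Su, Y., Li, J. and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.
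\bibitem[Tropp and Gilbert(2007)]{tropp} Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. \emph{IEEE Trans. Inform. Theory} \textbf{53} 4655--4666.
\bibitem[Tutz and Binder(2007)]{tutz} Tutz, G. and Binder, H. (2007). Boosting ridge regression. \emph{Comput. Statist. Data Anal.} \textbf{51} 6044--6059.
\bibitem[Vershynin(2010)]{vershynin} Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\end{thebibliography}

\end{document}
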